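\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nil}{\varnothing}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Tight Bounds for Stochastic Convex Optimization\\ with Few Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent minimizes an average of $n$ Lipschitz convex
losses to error $T^{-1/2}$, in any dimension, using $T$ samples and
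$T\log n$ random bits. This paper determines how many of these bits are
needed. For large $n$, the optimal error with $c\log n$ bits, where $c$ is
not an integer, is $T^{-(1-2^{-\lfloor c\rfloor})/2}$ up to logarithmic
factors in $T$. The exponent thus climbs through the values
$0,\frac14,\frac38,\frac7{16},\dots$, and $\Theta(\log n\cdot\log\log T)$ bits
are necessary and sufficient to recover the usual rate up to such factors.
By contrast, about $\log n$ bits suffice to estimate a mean. We then apply
these bounds to dependent data. The minimax excess risk of convex learning
from $m$ steps of a stationary Markov chain with spectral gap $\gamma$ is
$\Theta((\gamma m)^{-1/4})$. The mixing time in the known square-root rates
therefore cannot be replaced by the relaxation time.
\end{abstract}

\section{Introduction}

A basic task in machine learning is to solve
\begin{equation}
  \min_{x\in\X}F(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x),
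  \label{eq:problem}
\end{equation}
where the losses $f_i$ are convex and Lipschitz, and $n$ is too large for all
of them to be examined. The index $i$ may name a record in a database, or it
may be the string of coin tosses that drives a simulator. Stochastic gradient
descent draws $T$ independent indices and reaches error $O(T^{-1/2})$. This
rate depends on neither $n$ nor the dimension, and it is optimal
\citep{NY83}. Randomness is essential to it, since a deterministic method
needs $\Omega(n)$ oracle calls even for constant accuracy \citep{WS16}.

These results describe the two extremes of $T\log n$ random bits and none. For
the simpler task of estimating the mean of $n$ numbers, the range between the
extremes is well understood. Pairwise independent indices already give the
rate $T^{-1/2}$ \citep{CG89}, and expander graphs bring the cost down to about
$\log n$ bits, the price of a single random index \citep{GW97,G11}. One may
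ask whether convex optimization is equally cheap. A reduction to mean
estimation through uniform convergence is not available, because uniform
convergence fails in high dimension \citep{SSSS09}. The standard
dimension-free analyses use martingales or algorithmic stability, and both
rely on the independence of the samples.

This paper answers the question. When $n$ is large, randomness is useful in
whole units of $\log n$ bits, and $p$ units yield the error
\begin{equation}
  \epsilon_p(T)=T^{-(1-2^{-p})/2}.
  \label{eq:rate}
\end{equation}
One unit gives $T^{-1/4}$, two give $T^{-3/8}$, and about $\log\log T$ units
are needed to approach $T^{-1/2}$. We prove a lower bound for every $p$ and
give a subgradient method that matches it up to logarithmic factors.

The same bounds answer a question about dependent data. For a stationary
Markov chain, the variance of an average is controlled by the spectral gap,
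whereas dimension-free guarantees for convex optimization involve the mixing
time \citep{DAJJ12,DL22}, which can be much larger. We show that this
difference is real. With a spectral gap alone, the optimal exponent is $1/4$.

The closest earlier work we know concerns the reuse of randomness across
adaptive calls to a subroutine. \citet{HK18} run an estimator with values in
$\R^d$ on $k$ adaptively chosen inputs using one seed and $O(k\log(d+1))$
further bits. \citet{JKSW25} reuse samples across the subproblems of variance
reduction methods by adding fresh noise to each coordinate of the intermediate
solutions. In both cases the randomness grows with the dimension. We are not
aware of an earlier bound that separates the randomness needed for convex
optimization from that needed for mean estimation.

Section~\ref{sec:setup} defines the model and states the bounds.
Section~\ref{sec:ml} applies them to dependent data, and
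Section~\ref{sec:proof} proves them. Two more technical arguments, both
specific to first-order oracles, are given in the appendices.

\section{Setup and main result}
\label{sec:setup}

Logarithms are in base two and norms are Euclidean. We write
$[n]=\{1,\dots,n\}$ and assume that $n=2^\ell$, so that a uniform index costs
exactly $\ell$ bits.

\begin{definition}
An \emph{instance} consists of a dimension $d$, a nonempty closed convex
subset $\X$ of the unit ball of $\R^d$, and convex $1$-Lipschitz functions
$f_1,\dots,f_n:\R^d\to\R$. The \emph{error} of a point $x\in\X$ is
$F(x)-\min_\X F$.
\end{definition}

Algorithms know $n$, $d$ and $\X$, are measurable, and output a point of $\X$.
Their budgets $T$ and $r$ may not depend on $d$. We consider two ways of
accessing the losses.

\begin{definition}[Sampling algorithm]
A $(T,r)$ sampling algorithm uses a seed of $r$ uniform bits to select a set
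$S\subseteq[n]$ of at most $T$ indices. It then receives the functions
$(f_i)_{i\in S}$ in full, and may use unlimited further randomness to compute
its output.
\end{definition}

\begin{definition}[First-order algorithm]
A $(T,r)$ first-order algorithm receives a seed of $r$ uniform bits and is
otherwise deterministic. It makes $T$ oracle calls. Each call submits a pair
$(i,x)\in[n]\times\X$, which may depend on earlier answers, and returns
$f_i(x)$ and a subgradient of $f_i$ at $x$. The algorithm is \emph{oblivious}
if its indices are determined by the seed.
\end{definition}

An oblivious first-order algorithm is in particular a sampling algorithm (let
the oracle return the subgradient of least norm). Our lower bound covers both
models. Recall the rate $\epsilon_p$ from~\eqref{eq:rate}.

\begin{theorem}
\label{thm:lower}
Let $p\ge0$ and $T\ge1$ be integers, and let $n\ge16(p+1)T$.
\begin{enumerate}
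\item[(a)] Suppose that $r<(p+1)(\ell-\log 2T)$. For every $(T,r)$ sampling
algorithm there is an instance of dimension at most $2n^p$ on which, with
probability at least $1/2$, the error is at least
$\epsilon_p(T)/(8\sqrt{p+1})$.
\item[(b)] Suppose that $r+(T+1)^{p+1}<(p+1)(\ell-\log 2T)$. For every $(T,r)$
first-order algorithm there is an instance on which, for every seed, the error
is at least $\epsilon_p(T)/(10\sqrt{p+1})$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:upper}
Let $p\ge1$ and $T\ge2$ be integers, and let $r\ge p(\ell+19\log T)$.
\begin{enumerate}
\item[(a)] There is a $(T,r)$ sampling algorithm whose expected error on every
instance is at most $3p^{3/2}\epsilon_p(T)$.
\item[(b)] There is an oblivious $(T,r)$ first-order algorithm whose expected
error on every instance is at most $Cp^{3/2}(\log T)^2\epsilon_p(T)$, where
$C$ is a universal constant.
\end{enumerate}
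\end{theorem}

The next corollary reads the two theorems in both directions, giving the error
for a given seed length and the seed length for the usual error.

\begin{corollary}
\label{cor:bits}
\begin{enumerate}
\item[(a)] Fix $T\ge2$ and a non-integer $c>0$, and let $p=\lfloor c\rfloor$.
For all sufficiently large $\ell$, the minimax expected error of
$(T,\lfloor c\ell\rfloor)$ first-order algorithms lies between
\[
  \frac{\epsilon_p(T)}{10\sqrt{p+1}}
  \qquad\text{and}\qquad
  C(p+1)^{3/2}(\log T)^2\,\epsilon_p(T).
\]
\item[(b)] Fix $a\ge3$ and let $T\to\infty$ with $n\ge T^2$. The least seed
length with which a sampling algorithm, or an oblivious first-order algorithm,
can guarantee expected error $(\log T)^a/\sqrt T$ is
$\Theta(\ell\log\log T)$. If $\ell/\log T\to\infty$, it is
$(1+o(1))\,\ell\log\log T$. The same holds for all first-order algorithms when
$\ell$ is sufficiently large in terms of $T$.
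\end{enumerate}
\end{corollary}

\paragraph{Comparison with stochastic gradient descent:}
Theorem~\ref{thm:upper}(b) reduces the seed length from $T\log n$ to
$O(\log(nT)\log\log T)$ and loses a polylogarithmic factor in the error. The
method is explicit. It stores $O(\log T)$ vectors and performs one projection
and $O(\log T)$ vector operations per call.

\paragraph{Comparison with mean estimation:}
A seed of $\ell+O(\log T)$ bits estimates the mean of $n$ bounded vectors to
accuracy $O(T^{-1/2})$ (Lemma~\ref{lem:sampler}). It also locates the minimizer
of $F+\frac\mu2\|\cdot-z\|^2$ to within $O(1/(\mu\sqrt T))$
(Lemma~\ref{lem:erm}). Yet for large $n$ no method with such a seed can bring
the error below order $T^{-1/4}$. The additional randomness is needed to turn
an accurate parameter into a small risk.

\paragraph{Scope of the lower bound:}
Part (a) of Theorem~\ref{thm:lower} is statistical, as it places no limit on
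what is done with the sampled losses, and it applies when $n$ is polynomial in
$T$. Part (b) also allows the indices to depend on oracle answers. Such an
algorithm may try to extract randomness from the instance, and the term
$(T+1)^{p+1}$ pays for this. As a result, part (b) is useful only when $n$ is
exponentially large.

\section{Consequences for learning from dependent data}
\label{sec:ml}

We now suppose that the indices are produced by a random process that the
learner does not control. The learner receives the corresponding losses in
full, and the error is its excess risk. Say that a reversible Markov chain has
\emph{gap} $\gamma$ if the eigenvalue $1$ is simple and all other eigenvalues
have absolute value at most $1-\gamma$.

\begin{corollary}
\label{cor:markov}
Let $p\ge1$ and $1/m\le\gamma\le1/2$. The data are $p$ independent stationary
trajectories, each of length $m$, of a reversible chain on $[n]$ with uniform
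stationary distribution and gap $\gamma$. There is a learner whose expected
error is always at most $(1+p/2)\,\epsilon_p(\gamma m/2)$. Conversely, there
are an $n$ and such a chain for which every learner has, on some instance,
expected error at least
\[
  \frac{\epsilon_p(5p\gamma m)}{32\sqrt{p+1}}.
\]
\end{corollary}

\begin{corollary}
\label{cor:kwise}
Let $k\ge2$. From any $m$ uniform and $k$-wise independent indices one can
reach expected error $\frac32m^{-1/4}$. There are an $n$ and a $k$-wise
independent law for which every learner has, on some instance, expected error
at least $\epsilon_k(m)/(16\sqrt{k+1})$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Data & Mean estimation & Convex learning\\
\midrule
independent & $m^{-1/2}$ & $m^{-1/2}$\\
one stationary trajectory & $(\gamma m)^{-1/2}$ & $(\gamma m)^{-1/4}$\\
two stationary trajectories & $(\gamma m)^{-1/2}$ & $(\gamma m)^{-3/8}$\\
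$p$ stationary trajectories & $(\gamma m)^{-1/2}$ & $(\gamma m)^{-(1-2^{-p})/2}$\\
\bottomrule
\end{tabular}
\caption{Worst-case rates over all $n$ and $d$, with $p$ treated as a constant.}
\label{tab:rates}
\end{table}

\paragraph{One trajectory:}
Table~\ref{tab:rates} shows that excess risk $\epsilon$ requires
$\Theta(1/(\gamma\epsilon^4))$ observations. This is consistent with the rate
$\sqrt{t_{\rm mix}/m}$ of \citet{DAJJ12}. Our hard chain is a lazy walk on an
expander, whose mixing time is of order $\ell/\gamma$ and exceeds $m$. Since
the walk starts in its stationary distribution, the loss cannot be attributed
to burn-in.

\paragraph{Several trajectories:}
Replacing one stationary trajectory by two independent ones of half the length
does not change the rate for a mean, but it improves the exponent for convex
learning. About $\log\log(\gamma m)$ trajectories restore the square-root rate
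up to a power of $\log\log(\gamma m)$.

\paragraph{Bounded independence:}
Pairwise independence suffices for dimension-free learning. However, no
constant order of independence guarantees the rate $m^{-1/2}$.

\section{Proof of main result}
\label{sec:proof}

The hard instance has one coordinate for each word of at most $p$ indices. The
learner starts with a unit error in the coordinate of the empty word. A
sampled loss $f_j$ lets it move error from a word $w$ to the word $wj$.
Spreading the error over many extensions reduces its norm, but longer words
are penalized more heavily. Error can be removed altogether only through a word
of length $p+1$. We first show that, when the seed is short, the admissible
words can be chosen so that no sample contains one of that length.

The upper bound follows the same pattern. It uses $p$ independent batches, and
each batch corrects the error left by the previous one.

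\subsection{Construction of a tree of rare words}

A \emph{word} is a finite sequence of elements of $[n]$. We write $|w|$ for its
length and $\nil$ for the empty word. A \emph{tree} is a nonempty set $\cW$ of
words of length at most $p+1$ that is closed under taking prefixes. For
$S\subseteq[n]$, let $\cW[S]$ be the tree of those words of $\cW$ whose letters
all lie in $S$.

\begin{lemma}
\label{lem:tree}
Let $\cS$ be a nonempty family of subsets of $[n]$, each of size at most $m$,
with $|\cS|<(n/2m)^{p+1}$. There is a tree $\cW$ such that
\begin{enumerate}
\item[(i)] every $w\in\cW$ with $|w|\le p$ has $wj\in\cW$ for at least $n/2$
indices $j$;
\item[(ii)] for every $S\in\cS$, all words of $\cW[S]$ have length at most $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c(w)$ be the number of sets in $\cS$ that contain all letters of $w$, and
let $\theta=2m/n$. Let $\cW$ consist of the words $w$ of length at most $p+1$
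such that every prefix $v$ of $w$, including $w$, satisfies
$c(v)\le\theta^{|v|}|\cS|$. This set contains $\nil$ and is a tree. For
$w\in\cW$,
\[
  \sum_{j=1}^n c(wj)\le m\,c(w)\le m\,\theta^{|w|}|\cS|.
\]
Hence at most $m/\theta=n/2$ indices $j$ have $c(wj)>\theta^{|w|+1}|\cS|$,
which proves (i). A word $w\in\cW$ of length $p+1$ has
$c(w)\le\theta^{p+1}|\cS|<1$, which proves (ii).
\end{proof}

\subsection{Construction of the losses}

Let $D\le2n^p$ be the number of all words of length at most $p$, and let
$(e_w)_{|w|\le p}$ be the standard basis of $\R^D$. Set $e_w=0$ when
$|w|=p+1$. For $0\le k\le p$ define
\[
  \alpha_k=m^{-1/2+2^{k-p-1}},\qquad
  \beta_k=\alpha_0\cdots\alpha_{k-1},\qquad\beta_0=1.
\]
Then $\epsilon_p(m)=\alpha_0\le\dots\le\alpha_p=1$, and
\begin{equation}
  m^{k/2}\beta_k=m^{(2^k-1)2^{-p-1}}=\alpha_k/\alpha_0.
  \label{eq:balance}
\end{equation}
To each nonempty word $wj$ of length at most $p+1$ we attach the vector
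\[
  a_{wj}=\alpha_{|w|}\,e_w+e_{wj}.
\]
Given a tree $\cW$, define for $y\in\R^D$
\begin{equation}
  \phi_j(y)=\frac12\Big(\sum_{w:\,wj\in\cW}\ip{a_{wj}}{y-e_\nil}^2\Big)^{1/2}.
  \label{eq:loss}
\end{equation}
For fixed $j$, the linear maps $u\mapsto(\alpha_{|w|}u_w)_w$ and
$u\mapsto(\ip{e_{wj}}{u})_w$ both have norm at most one. So $\phi_j$ is convex
and $1$-Lipschitz. It is nonnegative and vanishes at the unit vector $e_\nil$.

The next lemma exhibits a direction that is invisible to the sampled losses,
but along which any good solution must be accurate.

\begin{lemma}
\label{lem:witness}
Let $\cS$ and $\cW$ be as in Lemma~\ref{lem:tree}, let $n\ge16(p+1)m$, and put
$\rho=\epsilon_p(m)/\sqrt{p+1}$. For each $S\in\cS$ there is a nonzero
$v_S\in\R^D$ with $\|v_S\|^2\le(p+1)m$ such that
\begin{enumerate}
\item[(i)] $\ip{v_S}{a_{wj}}=0$ whenever $wj\in\cW$ and $j\in S$;
\item[(ii)] every $y$ with $\|y\|\le1$ satisfies
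$\displaystyle\frac1n\sum_{j=1}^n\phi_j(y)\ge
\frac\rho4\Big(|1-\ip{v_S}{y}|-\frac12\Big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
  v_S=\sum_{w\in\cW[S]}(-1)^{|w|}\beta_{|w|}\,e_w.
\]
The tree $\cW[S]$ has at most $m^k$ words of length $k$ and none of length
$p+1$. By~\eqref{eq:balance},
$\|v_S\|^2\le\sum_{k=0}^p\alpha_k^2/\alpha_0^2\le(p+1)m$.

Let $wj\in\cW$ with $j\in S$ and $|w|=k$. If $w\in\cW[S]$, then
$wj\in\cW[S]$, so $k+1\le p$ and
$\ip{v_S}{a_{wj}}=(-1)^k(\alpha_k\beta_k-\beta_{k+1})=0$. Otherwise neither $w$
nor $wj$ lies in $\cW[S]$, and the inner product is again zero. This proves
(i).

For (ii), put $u=y-e_\nil$ and
\[
  Z^2=\sum_{w\in\cW,\ |w|\le p}\alpha_{|w|}^2u_w^2,\qquad
  Z_j^2=\sum_{w:\,wj\in\cW}\alpha_{|w|}^2u_w^2,\qquad
  Y_j^2=\sum_{w:\,|w|<p}y_{wj}^2.
\]
The triangle inequality gives $2\phi_j(y)\ge Z_j-Y_j$. We have $Z_j\le Z$, and
Lemma~\ref{lem:tree}(i) gives $\frac1n\sum_jZ_j^2\ge Z^2/2$. Therefore
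$\frac1n\sum_jZ_j\ge Z/2$. Since $\sum_jY_j^2\le1$ and
$\epsilon_p(m)\ge m^{-1/2}$, we also have
$\frac1n\sum_jY_j\le n^{-1/2}\le\rho/4$. Finally, $\ip{v_S}{e_\nil}=1$, so the
Cauchy--Schwarz inequality and~\eqref{eq:balance} give
\[
  |1-\ip{v_S}{y}|=|\ip{v_S}{u}|
  \le Z\Big(\sum_{k=0}^p\frac{m^k\beta_k^2}{\alpha_k^2}\Big)^{1/2}
  =\frac Z\rho.
\]
Combining these bounds yields
$\frac2n\sum_j\phi_j(y)\ge\frac\rho2|1-\ip{v_S}{y}|-\frac\rho4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We prove a slightly more general statement. To avoid assuming that the output
lies in the span of what has been observed, we use a reflection that fixes all
observations, as in \citet[Appendix~A]{AB15}.

\begin{proposition}
\label{prop:lower}
Let $\cS$ be as in Lemma~\ref{lem:tree} and let $n\ge16(p+1)m$. Suppose that a
randomized learner receives a random set $S$, whose law does not depend on the
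losses, together with $(f_j)_{j\in S}$. There is an instance on the unit ball
of $\R^D$ on which its error is at least $\epsilon_p(m)/(8\sqrt{p+1})$ with
probability at least $\frac12\Pr(S\in\cS)$.
\end{proposition}

\begin{proof}
Take $\cW$ from Lemma~\ref{lem:tree}. Let $U$ be a uniformly random orthogonal
$D\times D$ matrix, and set $f_j(x)=\phi_j(U^\top x)$. The minimum of $F$ is
zero, attained at $Ue_\nil$.

Fix $S\in\cS$ and all the randomness of the learner, and let $\hat x(U)$ be the
output. Let $R$ be the reflection that negates $v_S$ and fixes its orthogonal
complement. By Lemma~\ref{lem:witness}(i), $\phi_j(Ry)=\phi_j(y)$ for all
$j\in S$ and all $y$. The matrices $U$ and $UR$ therefore produce the same
functions $(f_j)_{j\in S}$, and $\hat x(UR)=\hat x(U)$. It follows that
$\ip{Uv_S}{\hat x(U)}$ changes sign when $U$ is replaced by $UR$. As $UR$ has
the same law as $U$, this inner product is nonpositive with probability at
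least $1/2$. In that case Lemma~\ref{lem:witness}(ii), with
$y=U^\top\hat x(U)$, gives $F(\hat x(U))\ge\rho/8$. Averaging over $S$ and the
learner's randomness, and then fixing $U$, completes the proof.
\end{proof}

A $(T,r)$ sampling algorithm has at most $2^r<(n/2T)^{p+1}$ possible index
sets. Proposition~\ref{prop:lower} with $m=T$ thus proves part (a) of
Theorem~\ref{thm:lower}. Part (b) uses the same two lemmas and is proved in
Appendix~\ref{app:adaptive}.

\subsection{Estimation from a single batch}

The upper bounds use only the following property of the indices.

\begin{definition}
Let $\tau\ge1$. A random sequence $(i_1,\dots,i_m)$ is a \emph{$\tau$-batch} if,
for all vectors $\xi(1),\dots,\xi(n)$ with sum zero and every interval
$B\subseteq[m]$,
\[
  \E\Big\|\sum_{t\in B}\xi(i_t)\Big\|^2
  \le\tau|B|\cdot\frac1n\sum_{i=1}^n\|\xi(i)\|^2.
\]
\end{definition}

We obtain a cheap batch by composing two standard samplers \citep{G11}. We use
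the Margulis--Gabber--Galil graphs \citep[Theorem~8.2]{HLW06}: for every $q$
there is an explicit $8$-regular multigraph on $q^2$ vertices whose transition
matrix $M$ has norm at most $\lambda=5\sqrt2/8$ on functions of mean zero. Note
that $\lambda^6<1/2$.

\begin{lemma}
\label{lem:sampler}
For $m=2^h$ with $h\ge1$, a $2$-batch of length $m$ can be generated from
$\ell+1+18h$ bits.
\end{lemma}

\begin{proof}
If $\ell$ is odd, append to each index one bit that is later ignored. We may
thus assume that $n$ is a square. A walk of $3h$ steps from a given vertex is
described by $9h$ bits, which we view as an element of the field of size
$2^{9h}$. Fix distinct field elements $\theta_1,\dots,\theta_m$. Draw a uniform
vertex $b$ and uniform field elements $c_0,c_1$, and let $i_t$ be the endpoint
of the walk $c_0+c_1\theta_t$ from $b$.

Each $i_t$ is uniform. For $s\ne t$, the indices $i_s$ and $i_t$ are
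independent given $b$, each with law $M^{3h}(b,\cdot)$. Writing
$\sigma^2=\frac1n\sum_i\|\xi(i)\|^2$, we get
\[
  \E\ip{\xi(i_s)}{\xi(i_t)}=\E\|(M^{3h}\xi)(b)\|^2
  \le\lambda^{6h}\sigma^2\le\sigma^2/m.
\]
The second moment of the sum over $B$ is at most
$(|B|+|B|^2/m)\sigma^2\le2|B|\sigma^2$.
\end{proof}

For $z\in\X$ and $\mu>0$, consider the regularized minimizer
\[
  x^\circ=x^\circ(z,\mu)=\argmin_{x\in\X}\Big\{F(x)+\frac\mu2\|x-z\|^2\Big\}.
\]
A \emph{$\delta$-estimator} is a randomized procedure that, for every $(z,\mu)$,
returns $\hat z\in\X$ with $\E\|\hat z-x^\circ\|^2\le(\delta/\mu)^2$.

By optimality, there are subgradients $s_i\in\partial f_i(x^\circ)$ with mean
$\bar s$, and a vector $\nu^\circ$ in the normal cone of $\X$ at $x^\circ$, such
that
\begin{equation}
  \bar s+\nu^\circ+\mu(x^\circ-z)=0.
  \label{eq:kkt}
\end{equation}
Since $\ip{\nu^\circ}{x^\circ-z}\ge0$ and $\|\bar s\|\le1$, this implies
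\begin{equation}
  \|\nu^\circ\|\le1\qquad\text{and}\qquad\mu\|x^\circ-z\|\le1.
  \label{eq:small}
\end{equation}
The vectors $\xi(i)=s_i-\bar s$ sum to zero, have mean squared norm at most
one, and do not depend on the batch.

\begin{lemma}
\label{lem:erm}
Given a $\tau$-batch of length $m$, the minimizer $\hat z$ over $\X$ of
$\frac1m\sum_tf_{i_t}(x)+\frac\mu2\|x-z\|^2$ is a $\delta$-estimator with
$\delta=\sqrt{\tau/m}$.
\end{lemma}

\begin{proof}
Add the indicator function of $\X$ to this objective. By~\eqref{eq:kkt},
$\bar\xi=\frac1m\sum_t\xi(i_t)$ is a subgradient of the result at $x^\circ$,
while $0$ is a subgradient at $\hat z$. Strong convexity gives
$\mu\|\hat z-x^\circ\|\le\|\bar\xi\|$, and $\E\|\bar\xi\|^2\le\tau/m$.
\end{proof}

The first-order version of this lemma takes more work, because each iterate
depends on earlier indices, and these may determine the next index. It is
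proved in Appendix~\ref{app:sweep}.

\begin{proposition}
\label{prop:sweep}
Given a $\tau$-batch of length $m=2^h\ge128$, there is a $\delta$-estimator with
$\delta=7\sqrt{\tau(h+1)^3/m}$ that makes $h$ passes over the batch, with one
oracle call per index in each pass, and uses no other randomness.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:upper}}

We convert distance guarantees into an error guarantee by solving a sequence of
increasingly regularized problems. This localization technique is known
\citep{AZ18,FKT20}. We use it with a doubly exponential schedule, of the kind
familiar from batched bandits \citep{GHRZ19}.

\begin{lemma}
\label{lem:localize}
With $p$ independent runs of a $\delta$-estimator, one can reach expected error
at most $(1+p/2)\,\delta^{1-2^{-p}}$.
\end{lemma}

\begin{proof}
Set $\omega=\delta^{2^{-p}}$, $\epsilon=\delta/\omega$, $R_k=\omega^{2^k-1}$ and
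$\mu_k=\epsilon/R_{k-1}^2$. Then $R_0=1$, $R_p=\epsilon$ and $\delta/\mu_k=R_k$.
Let $z_0$ be the projection of the origin onto $\X$, and let $x_0$ minimize $F$
over $\X$, so that $\|z_0-x_0\|\le1$. For $k=1,\dots,p$, let
$x_k=x^\circ(z_{k-1},\mu_k)$ and let $z_k$ be its estimate from the $k$th run.
That run is independent of $z_{k-1}$, so $\E\|z_k-x_k\|^2\le R_k^2$ for all
$k\ge0$. By the definition of $x_k$,
\[
  F(x_k)\le F(x_{k-1})+\frac{\mu_k}2\|x_{k-1}-z_{k-1}\|^2,
\]
and the last term has expectation at most $\epsilon/2$. Finally,
$\E[F(z_p)-F(x_p)]\le R_p=\epsilon$. Summing shows that $z_p$ has the stated
error.
\end{proof}

For part (a) of the theorem, suppose that $T\ge2p$, and let $m$ be the largest
power of two with $m\le T/p$. Draw $p$ independent batches from
Lemma~\ref{lem:sampler}. They contain at most $T$ indices and cost at most
$p(\ell+19\log T)$ bits. Lemma~\ref{lem:erm} gives $\delta\le2\sqrt{p/T}$, and
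Lemma~\ref{lem:localize} bounds the error by
$(1+p/2)\,2\sqrt p\,\epsilon_p(T)\le3p^{3/2}\epsilon_p(T)$.

For part (b), suppose that $T\ge128p\log T$, and let $m$ be the largest power of
two with $m\le T/(p\log T)$. Proposition~\ref{prop:sweep} then uses
$pm\log m\le T$ calls in total and gives
$\delta=O(\sqrt{p/T}\,(\log T)^2)$. Lemma~\ref{lem:localize} again yields the
claim.

If $T$ is smaller than assumed, the stated bound is at least one in both parts,
provided that $C\ge12$. The point $z_0$ then suffices. \qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
For (a), we have $p<c<p+1$, so the hypotheses of Theorem~\ref{thm:lower}(b) and,
if $p\ge1$, of Theorem~\ref{thm:upper}(b) hold for large $\ell$. For $p=0$ the
point $z_0$ gives the upper bound.

For (b), the choice $p=\lceil\log\log T\rceil$ gives
$\epsilon_p(T)\le\sqrt{2/T}$, and Theorem~\ref{thm:upper}(b) gives the upper
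bound. For the lower bound, let $p$ be the largest integer with
$2^{p+1}\le\log T/((a+1)\log\log T)$. Then $p=(1-o(1))\log\log T$ and
$\epsilon_p(T)\ge(\log T)^{a+1}/\sqrt T$. For large $T$,
Theorem~\ref{thm:lower}(a) forces $r\ge(p+1)(\ell-\log2T)$. For general
first-order algorithms, Theorem~\ref{thm:lower}(b) subtracts a term that does
not depend on $\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
Along a stationary trajectory, the correlation at lag $k$ is at most
$(1-\gamma)^k$. A trajectory is therefore a $(2/\gamma)$-batch, and
Lemmas~\ref{lem:erm} and~\ref{lem:localize} give the upper bound.

For the lower bound, let $n$ be a power of four and use the transition matrix
$(1-2\gamma)I+2\gamma M^6$, which has gap $\gamma$. The expected number of
non-lazy steps in all trajectories is at most $2p\gamma m$. With probability at
least $1/2$, the visited set thus has size at most $p+4p\gamma m$, and hence at
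most $m'=\lfloor5p\gamma m\rfloor$. Let $\cS$ be the family of possible visited
sets of size at most $m'$. Then $|\cS|\le n^p(1+8^6)^{pm}$, which is less than
$(n/2m')^{p+1}$ for large $n$. Proposition~\ref{prop:lower} gives error at least
$\epsilon_p(m')/(8\sqrt{p+1})$ with probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kwise}]
Pairwise independent uniform indices form a $1$-batch, so
Lemmas~\ref{lem:erm} and~\ref{lem:localize} with $p=1$ give the upper bound. For
the lower bound, evaluate a uniformly random polynomial of degree less than $k$
over the field of size $n$ at $m$ distinct points. There are at most $n^k$
possible index sets, and Proposition~\ref{prop:lower} applies with $p=k$ once
$n$ is large.
\end{proof}

\section{Discussion}

Independent sampling plays two roles in stochastic convex optimization. It
reduces variance, and for this purpose one random index together with an
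expander is enough. It also supplies losses that are unrelated to the errors
already made, so that these errors can be detected and corrected. Our bounds
show that the second role requires fresh randomness, that it must be supplied
about $\log\log T$ times, and that each omitted supply has a precise cost in
the exponent. Three questions remain open.

\begin{enumerate}
\item Does Theorem~\ref{thm:lower}(b) hold when $n$ is polynomial in $T$, or can
an algorithm with adaptive indices save randomness in that regime?
\item Our hard instances have dimension at least $n^p$. What is the joint
dependence of the error on the seed length and the dimension?
\item What is the minimax rate for $k$-wise independent data?
Corollary~\ref{cor:kwise} places the exponent between $1/4$ and
$(1-2^{-k})/2$.
\end{enumerate}

\appendix

\section{A subgradient method for dependent indices}
\label{app:sweep}

This appendix proves Proposition~\ref{prop:sweep}. The method averages $h+1$
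subgradient recursions that share their gradients and are restarted at
different dyadic intervals. Its analysis holds for every fixed index sequence.
The indices enter the final bound only through interval sums of the fixed
vectors $\xi(i)$, so no conditional unbiasedness is needed.

\subsection{A dyadic norm}

Let $m=2^h$ and $H=h+1$. A \emph{block} is an interval
$\{(k-1)2^j+1,\dots,k2^j\}\subseteq[m]$ with $0\le j\le h$. Let $Q_{ts}$ be the
number of blocks that contain both $t$ and $s$, so that $Q_{tt}=H$. For a
sequence $g=(g_1,\dots,g_m)$ of vectors, define
\[
  g_B=\sum_{t\in B}g_t,\qquad
  \|g\|_Q^2=\sum_{\text{blocks }B}\|g_B\|^2,\qquad
  (\Lambda g)_t=\sum_{s<t}Q_{ts}\,g_s.
\]
The vector $(\Lambda g)_t$ is the sum of $H$ running sums, one for each block
that contains $t$. The second part of the next lemma is a version of the
classical dyadic bound on triangular truncation \citep{KP70}.

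\begin{lemma}
\label{lem:triangle}
For all sequences $g$ and $c$,
\[
  \sum_t\ip{g_t}{(\Lambda g)_t}=\frac12\|g\|_Q^2-\frac H2\sum_t\|g_t\|^2,
  \qquad
  \sum_t\ip{c_t}{(\Lambda g)_t}\le h\,\|c\|_Q\|g\|_Q.
\]
\end{lemma}

\begin{proof}
The identity follows from $\|g\|_Q^2=\sum_{s,t}Q_{ts}\ip{g_s}{g_t}$. For $s<t$,
the smallest block $B$ that contains both has $s$ in its left half $B^-$ and $t$
in its right half $B^+$. Moreover $Q_{ts}$ equals the number $k_B\le h$ of
blocks that contain $B$. Hence
\[
  \sum_t\ip{c_t}{(\Lambda g)_t}=\sum_{|B|\ge2}k_B\ip{c_{B^+}}{g_{B^-}}.
\]
Each block is a half of at most one block, so the Cauchy--Schwarz inequality
completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sweep}}

Let $\eta=8/(\mu m)$, and let $\Pi$ be the projection onto $\X$. A \emph{pass}
from a point $u\in\R^d$ computes, for $t=1,\dots,m$,
\[
  x_t=u-\eta(\Lambda g)_t,\qquad y_t=\Pi x_t,\qquad
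  g_t=f_{i_t}'(y_t)+3\nu_t+\mu(x_t-z).
\]
Here $f'_{i_t}(y_t)$ is the subgradient returned by the oracle, and $\nu_t$ is
the unit vector along $x_t-y_t$, or zero if $x_t=y_t$. The term $3\nu_t$ handles
the constraint in the manner of \citet{CO18}. The pass returns
$u^+=\frac1m\sum_tx_t$. The estimator starts from $u=z$, performs $h$ successive
passes with the same batch, and returns the projection of the final point.

Write $\xi_t=\xi(i_t)$. By~\eqref{eq:kkt},
\[
  g_t-\xi_t=b_t+3\nu_t+\mu(x_t-x^\circ),\qquad
  b_t=f'_{i_t}(y_t)-s_{i_t}-\nu^\circ.
\]
Monotonicity of subgradients and the definition of the normal cone give
$\ip{b_t}{y_t-x^\circ}\ge0$. By~\eqref{eq:small}, $\|b_t\|\le3$, so
$\ip{b_t}{x_t-x^\circ}\ge-3\|x_t-y_t\|$. Since $y_t$ is the projection of $x_t$,
we also have $\ip{\nu_t}{x_t-x^\circ}\ge\|x_t-y_t\|$. Therefore
\begin{equation}
  \mu\|x_t-x^\circ\|^2\le\ip{g_t-\xi_t}{x_t-x^\circ}.
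  \label{eq:monotone}
\end{equation}

Let $E=\sum_t\|x_t-x^\circ\|^2$, $\Delta=\|u-x^\circ\|$, $G=\|g\|_Q$ and
$\Xi=\|(\xi_t)_t\|_Q$. Sum~\eqref{eq:monotone} over $t$ and substitute
$x_t=u-\eta(\Lambda g)_t$. Since $[m]$ is itself a block,
Lemma~\ref{lem:triangle} gives
\[
  \mu E\le(G+\Xi)\Delta-\frac\eta2G^2+\frac{\eta H}2\sum_t\|g_t\|^2+\eta h\,\Xi G.
\]
We bound the products by
\[
  G\Delta\le\frac{\eta G^2}4+\frac{\Delta^2}\eta,\qquad
  \Xi\Delta\le\frac{\eta\,\Xi^2}4+\frac{\Delta^2}\eta,\qquad
  \eta h\,\Xi G\le\frac{\eta G^2}4+\eta h^2\Xi^2.
\]
The terms in $G^2$ cancel. By~\eqref{eq:small},
$\|g_t\|\le5+\mu\|x_t-x^\circ\|$, so $\sum_t\|g_t\|^2\le50m+2\mu^2E$. We obtain
\[
  \mu E\le\frac{2\Delta^2}\eta+\eta H^2\Xi^2+25\eta Hm+\eta H\mu^2E.
\]
For $m\ge128$ we have $\eta H\mu=8H/m\le1/2$, so the last term is at most
$\mu E/2$. Consequently
\[
  \|u^+-x^\circ\|^2\le\frac Em
  \le\frac12\|u-x^\circ\|^2+\frac{16\,(H^2\Xi^2+25Hm)}{\mu^2m^2}.
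\]
The quantity $\Xi$ is the same in every pass, and $\|z-x^\circ\|\le1/\mu$. After
$h$ passes the squared distance to $x^\circ$ is thus at most
\[
  \frac1{\mu^2m}+\frac{32\,(H^2\Xi^2+25Hm)}{\mu^2m^2},
\]
and the final projection does not increase it. The blocks of each length
partition $[m]$, so $\E\,\Xi^2\le\tau Hm$. Since $H\ge8$ and $\tau\ge1$, the
expected squared distance is at most
\[
  \frac{1+32\tau H^3+800H}{\mu^2m}\le\frac{49\,\tau H^3}{\mu^2m}.
\]
This proves the proposition. \qed

\section{Algorithms that choose their indices adaptively}
\label{app:adaptive}

This appendix proves Theorem~\ref{thm:lower}(b). The difficulty is a
circularity. The tree must be chosen from the possible index sets, which now
depend on the instance and hence on the tree. We resolve it by fixing the
embedding first and showing that a run depends on few bits of the tree. As in
\citet{WS16}, we use a random embedding in high dimension and losses that
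ignore small inner products.

\subsection{Choice of the embedding}

Take $m=T$ in the definition of the vectors $a_{wj}$, and let $\zeta>0$ be a
small number to be fixed in terms of $n$, $T$ and $p$. For a linear isometry
$U:\R^D\to\R^d$ and any tree $\cW$, define an instance on the unit ball of
$\R^d$ by
\[
  f_j^{\cW}(x)=\frac12\Big(\sum_{w:\,wj\in\cW}
  \big(|\ip{a_{wj}}{U^\top x-e_\nil}|-\zeta\big)_+^2\Big)^{1/2}.
\]
These functions are convex, nonnegative and $1$-Lipschitz, and they vanish at
$Ue_\nil$. With $\phi_j$ as in~\eqref{eq:loss},
\begin{equation}
  f_j^\cW(x)\ge\phi_j(U^\top x)-\zeta\sqrt D/2.
  \label{eq:deadzone}
\end{equation}
The oracle returns the gradient where $f_j^\cW>0$, and zero elsewhere.

Let $V(\cW)$ be the span of the vectors $a_{wj}$ with $wj\in\cW$. Call $U$
\emph{good} if the following holds for every seed and every tree $\cW$: for each
query point or output $x$ of the corresponding run, the projection of
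$U^\top x$ onto $V(\cW)^\perp$ has norm at most $\zeta/2$.

\begin{lemma}
A good isometry exists when $d$ is large enough.
\end{lemma}

\begin{proof}
Draw $U$ uniformly, and fix a seed and a tree. The functions $f_j^\cW$, and hence
the entire run, depend only on the restriction of $U$ to $V(\cW)$. Given this
restriction, the image of a unit vector of $V(\cW)^\perp$ is uniform on the unit
sphere of a subspace of dimension at least $d-D$. For each of the $T+1$ points
of the run, the projection in question thus has expected squared norm at most
$D/(d-D)$. The number of seeds and trees is finite and does not depend on $d$.
Markov's inequality and a union bound complete the proof.
\end{proof}

Fix a good $U$ from now on.

\begin{lemma}
\label{lem:local}
Fix a seed, a tree $\cW$ and $0\le t\le T$. Let $S_t$ be the set of the first $t$
indices queried in the run on $\cW$. The runs on $\cW$ and on $\cW[S_t]$ have the
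same first $t$ queries and answers. They therefore have the same next query, or
the same output if $t=T$.
\end{lemma}

\begin{proof}
Suppose that the runs agree before one of the first $t$ calls. Both then submit
the same pair $(j,x)$, with $j\in S_t$. Consider a word
$wj\in\cW\setminus\cW[S_t]$. Then $w$ has a letter outside $S_t$, so $a_{wj}$ is
supported on words with such a letter. It is thus orthogonal to $e_\nil$ and to
$V(\cW[S_t])$. Goodness of $U$, applied to the run on $\cW[S_t]$, gives
\[
  |\ip{a_{wj}}{U^\top x-e_\nil}|\le\sqrt2\,\zeta/2<\zeta.
\]
Hence $f_j^\cW$ and $f_j^{\cW[S_t]}$ coincide near $x$, and the two answers are
equal. The lemma follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $\cS$ be the family of all sets $S_T$ that arise from some seed and some
tree. To bound its size, consider a run with indices $i_1,\dots,i_T$. Define its
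\emph{signature} to be the list of bits that records, for each $1\le k\le p+1$
and each $(t_1,\dots,t_k)\in[T]^k$, whether the word $i_{t_1}\cdots i_{t_k}$ lies
in the tree. There are at most $(T+1)^{p+1}$ such bits.

The signature and $i_1,\dots,i_t$ determine $\cW[S_t]$. By
Lemma~\ref{lem:local}, this tree and the seed determine $i_{t+1}$. By induction,
the seed and the signature determine all the indices. Therefore
\[
  |\cS|\le2^{\,r+(T+1)^{p+1}}<(n/2T)^{p+1}.
\]

Now let $\cW$ be the tree that Lemma~\ref{lem:tree} assigns to $\cS$, and run the
algorithm on $(f_j^\cW)_j$ with any seed. Its index set $S$ belongs to $\cS$,
because $\cS$ accounts for all trees. By Lemma~\ref{lem:local}, its output
$\hat x$ is also the output of the run on $\cW[S]$. By
Lemma~\ref{lem:witness}(i), $v_S$ is orthogonal to $V(\cW[S])$, so goodness of
$U$ gives
\[
  |\ip{v_S}{U^\top\hat x}|\le\zeta\sqrt{(p+1)T}/2.
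\]
With $\rho=\epsilon_p(T)/\sqrt{p+1}$, Lemma~\ref{lem:witness}(ii)
and~\eqref{eq:deadzone} yield
\[
  F(\hat x)-\min F\ \ge\ \frac\rho8\Big(1-\zeta\sqrt{(p+1)T}\Big)-\frac{\zeta\sqrt D}2.
\]
The right side is at least $\rho/10$ when $\zeta$ is small enough in terms of
$n$, $T$ and $p$. This proves the theorem. \qed

\end{document}
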